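# A Converse to the Alternating Projection Theorem for Analytic Distances in Dimension at Least Five

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the real-analytic distances with compact, positively curved spheres on $\mathbb R^n$, $n\ge5$, whose alternating projections never cycle between two intersecting closed convex sets. Up to a relabelling of their spheres, they are the Bregman distances and the symmetric distances for which parallel hyperplanes are equidistant. Analyticity cannot be weakened to infinite differentiability. We also show that the Fitzpatrick distance of a $C^2$ operator on $\mathbb R^n$, $n\geq 2$, with positive definite derivative is free of cycles only when the operator is affine.

**Keywords** Alternating projections · Bregman distance · Fitzpatrick function · Maximally monotone operator

**Mathematics Subject Classification** 47H05 · 90C25 · 41A65

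## 1 Introduction and Preliminaries

The starting point of this work is the article [13], in which Martínez-Legaz, Tamadoni Jahromi and Naraghirad attach projection mappings to the Bregman-type distances of [7] (see also [6]). Bregman [5] devised his distances in order to find a common point of convex sets by successive projections. One would like to know which of the new projections can do the same job.

We study this question for two sets, and for distances of any origin. Two convergence arguments are classical. For a Bregman distance, the distance to every solution decreases [1,2,5]. For a symmetric distance, the length of the steps decreases; see [8] and, for products of metric projections in normed spaces, [15]. Our main result, Theorem 14, shows that nothing else works among analytic distances on $\mathbb R^n$, $n\ge5$, in the sense of Definition 3. If neither argument applies, the method fails on two polytopes with a common interior point, for an open set of starting points.

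The earlier characterizations of Bregman distances known to us start from an exact identity. The closest one is due to Csiszár [10], who assumes that projections are local and transitive; see [9] for a recent one of a different kind. Beyond regularity, our only assumption is that an algorithm does not cycle. As in [13], we always minimize in the first variable, unlike the joint minimization schemes of [3].

Throughout, $\|\cdot\|$ is the Euclidean norm and $e_1,\dots,e_n$ is the canonical basis. By a *distance* we mean a function $D:\mathbb R^n\times\mathbb R^n\to[0,+\infty]$ that vanishes exactly on the diagonal.

**Definition 1** (see [7,13]) Let $S:\mathbb R^n\to\mathbb R^n$ be continuous and strictly monotone. We denote by $H(S)$ the set of lower semicontinuous convex functions $h$ such that $h(x,x^*)\ge\langle x,x^*\rangle$, with equality exactly when $x^*=Sx$. The *Bregman-type distance* of $h\in H(S)$ is
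$$D_h(x,y):=h(x,Sy)-\langle x,Sy\rangle .$$

For $S=\nabla f$ and $h(x,x^*)=f(x)+f^*(x^*)$, this is the Bregman distance
$$D^f(x,y):=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .$$
The least element of $H(S)$ is the Fitzpatrick function $F_S$ [11], for which
$$D_{F_S}(x,y)=\sup_{z}\,\langle x-z,Sz-Sy\rangle. \tag{1}$$

**Definition 2** Given a distance $D$, put $D(C,y):=\inf_{x\in C}D(x,y)$, and let $P_C(y)$ be the set of minimizers. An *alternating sequence* for $C_1,C_2$ is a sequence with $x_k\in P_{C_1}(x_{k-1})$ for odd $k$ and $x_k\in P_{C_2}(x_{k-1})$ for even $k\geq 2$. A *cycle* is a nonconstant periodic alternating sequence for two closed convex sets with a common point. A cycle is a *trap* if the sets are polytopes with a common interior point and $P_{C_1}$ is constant near $x_0$.

A cycle never meets $C_1\cap C_2$, since it would then become constant.

**Definition 3** A distance $D$ is *smooth* if:

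- (i) it is finite and continuous, and each $D(\cdot,y)$ is coercive;
- (ii) it is $C^\infty$ off the diagonal;
- (iii) for $x\ne y$, the gradient $\nabla_1D(x,y)$ is nonzero and the Hessian $\nabla^2_{11}D(x,y)$ is positive definite on $\nabla_1D(x,y)^\perp$.

A smooth distance is *analytic* if it is real-analytic off the diagonal.

Let $D$ be smooth. By (iii), $D(\cdot,y)$ has no local maximum along any line. Hence the *spheres* $\{D(\cdot,y)=r\}$, $r>0$, bound strictly convex bodies containing $y$ in their interior, and they have positive curvature. For $x\neq y$, put
$$\nu(x,y):=\frac{\nabla_1D(x,y)}{\|\nabla_1D(x,y)\|},\qquad \Pi^+(x,y):=\{z:\langle z-x,\nu(x,y)\rangle>0\}.$$
Then $\langle x-y,\nu(x,y)\rangle>0$. Projections onto a nonempty closed convex set $C$ are single-valued, and for $x\ne y$,
$$x=P_C(y)\iff x\in C\subseteq\overline{\Pi^+(x,y)}. \tag{2}$$
By the implicit function theorem, the projection of a point onto an affine subspace not containing it depends smoothly on both.

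**Definition 4** Two distances $D,D'$ are *equivalent* if, for each $y$, $D'(\cdot,y)$ is a strictly increasing function of $D(\cdot,y)$. A finite continuous distance $\Delta$ is *norm-like* if it is symmetric and parallel hyperplanes are equidistant, that is,
$$\Delta(\Pi,y)=\Delta(\Pi,y')\quad\text{for every hyperplane }\Pi\text{ parallel to }y-y'. \tag{3}$$

Equivalent distances have the same projections. Every norm gives a norm-like distance, and Example 17 contains one that is not translation invariant.

We will also use a form of the fundamental theorem of projective geometry.

**Lemma 5** (see [14]) *If $n\ge2$, every continuous injective mapping $\mathbb R^n\to\mathbb R^n$ that sends lines into lines is the restriction of a projective transformation, and hence is affine.*

In Sect. 2, we construct traps and obtain a local alternative for smooth distances without them. In Sect. 3, we integrate both cases of the alternative, prove the main theorem, and show that it needs analyticity. Section 4 treats the distance (1), which need not be smooth.

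## 2 Cycles of Alternating Projections

In this section, $D$ is a smooth distance.

**Lemma 6** (Construction of traps) *Let $x_i,y_i$, $i\in\mathbb Z/m\mathbb Z$, satisfy $x_i\neq y_{i-1},y_i$. Assume that the $2m$ half-spaces $\Pi^+(x_i,y_{i-1})$, $\Pi^+(y_i,x_i)$ have a common point, and that*
$$x_j\in\Pi^+(x_i,y_{i-1}),\qquad y_j\in\Pi^+(y_i,x_i)\qquad(j\ne i). \tag{4}$$
*Then $y_0,x_1,y_1,x_2,\dots$ is a trap.*

**Proof** Take a cube $K$ contained in all the half-spaces. Let $C_1$ be the convex hull of $K$ and the $x_i$, and let $C_2$ be that of $K$ and the $y_i$. By (2), the sequence is a cycle. The equality $P_{C_1}(y_0)=x_1$ follows from finitely many strict inequalities, which survive a small change of $y_0$. □

Taking $m=1$, we get a first necessary condition.

**Corollary 7** *If $D$ has no trap, then*
$$\nu(y,x)=-\nu(x,y)\qquad(x\ne y). \tag{5}$$

Assume (5). For a pair $x\ne y$, put $V:=\nu(x,y)^\perp$ and
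$$A:=\partial_x\nu(x,y)|_V,\qquad B:=-\partial_y\nu(x,y)|_V .$$
Thus $A$ is the shape operator at $x$ of the sphere centered at $y$, and $B$ is the shape operator at $y$ of the sphere centered at $x$. Both are symmetric positive definite operators on $V$.

**Definition 8** The pair $(x,y)$ is *balanced* if $B$ is a multiple of $A$. It is *flat* if, for every $v\in V\setminus\{0\}$, the partial derivatives at $(x,y)$ of the function $k:=\langle v,\nu(\cdot,\cdot)\rangle$ satisfy
$$k_{xy}(\xi,\eta)=0\qquad\forall\,\xi\in\ker k_x,\ \eta\in\ker k_y. \tag{6}$$

Since $k_xv=\langle v,Av\rangle>0$ and $k_yv=-\langle v,Bv\rangle<0$, both kernels are hyperplanes of $\mathbb R^n$ transversal to $v$. In particular, (6) is preserved under limits in $(x,y,v)$ with $x\neq y$ and $v\neq0$.

The next lemma says that two proximal mappings, taken with respect to different inner products, can sustain an oscillation.

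**Lemma 9** *Let $\alpha,\beta$ be nonproportional inner products on a space $W$ with $\dim W\ge3$. There exist $m\ge3$, vectors $u_i,w_i\in W$ and numbers $a_i,b_i$, $i\in\mathbb Z/m\mathbb Z$, such that, for $j\neq i$,*
$$a_j-a_i>\alpha(u_j-u_i,w_{i-1}-u_i),\qquad b_j-b_i>\beta(w_j-w_i,u_i-w_i). \tag{7}$$

**Proof** Passing to a subspace, we may assume that $\dim W=3$. Some plane $Z\subset W$ has different orthogonal complements for $\alpha$ and $\beta$. Take $e\ne0$ that is $\alpha$-orthogonal to $Z$, and let $g\ne0$ be its $\beta$-orthogonal projection onto $Z$. Choose an $\alpha$-self-adjoint positive definite operator $L_0$ on $Z$ for which $g$ is not an eigenvector. Given a linear form $c$ on $Z$, define
$$Lz:=L_0z+c(z)e,\qquad Qz:=z-c(z)(e-g)\qquad(z\in Z).$$
For $z,z'\in Z$, we have $\alpha(Lz,z')=\alpha(L_0z,z')$ and $\beta(Qz,z')=\beta(z,z')$. By taking the remaining diagonal entry large, we extend $L$ and $Q$ to positive definite operators on $W$, self-adjoint for $\alpha$ and $\beta$, respectively.

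The operator $L+Q$ maps $z\in Z$ to $(I+L_0)z+c(z)g\in Z$. Its trace and determinant on $Z$ are
$$\operatorname{tr}(I+L_0)+c(g)\qquad\text{and}\qquad\det(I+L_0)\bigl(1+c((I+L_0)^{-1}g)\bigr).$$
As $g$ and $(I+L_0)^{-1}g$ are independent, we can choose $c$ to make these numbers $0$ and $1$ (this is pole placement, as in linear control). Then $\sqrt{-1}$ is a simple eigenvalue of $L+Q$.

Put $L_\tau:=L+\tau I$. For small $t$ and $\tau$, the operator $L_\tau+Q+tQL_\tau$ has a smooth eigenvalue $\lambda(t,\tau)$ with $\lambda(0,\tau)=\sqrt{-1}+\tau$. The equation $2\operatorname{Re}\lambda+t|\lambda|^2=0$ defines a smooth function $\tau(t)$ with $\tau(0)=0$. Along this curve, $1+t\lambda$ moves on the unit circle and is not constant. So, for a suitable small $t>0$, it is a nonreal root of unity.

This number is an eigenvalue of $(I+tQ)(I+tL_\tau)$, which therefore has a real orbit of least period $m\ge3$. We obtain distinct vectors $u_i$ and distinct vectors $w_i$ with
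$$w_{i-1}=u_i+tL_\tau u_i,\qquad u_i=w_i+tQw_i .$$
Set $a_i:=\frac t2\alpha(L_\tau u_i,u_i)$ and $b_i:=\frac t2\beta(Qw_i,w_i)$. Then (7) expresses the strict convexity of these two quadratic forms. □

We now use this oscillation to drive a drift in an additional direction.

**Theorem 10** (Local alternative) *If $n\ge5$ and the smooth distance $D$ has no trap, then every pair of distinct points is balanced or flat.*

**Proof** Let $(x,y)$ be unbalanced, and put $\nu_0:=\nu(x,y)$. The inner products $\alpha:=\langle A^{-1}\cdot,\cdot\rangle$ and $\beta:=\langle B^{-1}\cdot,\cdot\rangle$ on $V$ are not proportional. They remain nonproportional on $W:=V\cap v^\perp$ for a dense set of $v\in V$. Indeed, if they were proportional on an open set of hyperplanes of $V$, the factors would agree on the intersections, and the forms would be proportional on $V$. It suffices to prove (6) for such $v$. Note that $\dim W=n-2\ge3$, and take $m$ from Lemma 9.

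Put $X:=\ker k_x$, $Y:=\ker k_y$, $p:=\langle v,Av\rangle$ and $q:=\langle v,Bv\rangle$. For small $\xi\in X^m$, $\eta\in Y^m$ and $\delta\in\mathbb R$, set $\eta_0:=\eta_m$ and $y_0:=y+\eta_0$, and define
$$x_i:=P_{x+\xi_i+\mathbb Rv}(y_{i-1})+\delta v,\qquad y_i:=P_{y+\eta_i+\mathbb Rv}(x_i)+\delta v\qquad(1\le i\le m).$$
Write $x_i=x+\xi_i+s_iv$ and $y_i=y+\eta_i+t_iv$. By (5), the defining equations are $k(x_i-\delta v,y_{i-1})=0$ and $k(x_i,y_i-\delta v)=0$. Their linearizations at the origin are
$$p(s_i-\delta)=qt_{i-1},\qquad q(t_i-\delta)=ps_i,\qquad t_0=0.$$
Hence $\partial t_m/\partial\delta>0$ at the origin, and the closing condition $y_m=y_0$ determines a smooth function $\delta=\delta(\xi,\eta)$. With this choice, $\delta$, $s_i$ and $t_i$ are $O(\|(\xi,\eta)\|^2)$.

Expand $\sum_i[k(x_i,y_{i-1})-k(x_i,y_i)]$ in two ways: by the defining equations, and by Taylor's formula at $(x,y)$, where the terms involving only one point cancel. This gives
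$$m(p+q)\,\delta(\xi,\eta)=\sum_ik_{xy}(\xi_i,\eta_{i-1}-\eta_i)+O(\|(\xi,\eta)\|^3). \tag{8}$$

We have $X\cap V=A^{-1}W$ and $Y\cap V=B^{-1}W$. Choose $e\in X$ and $e'\in Y$ with $\langle e,\nu_0\rangle=1$ and $\langle e',\nu_0\rangle=-1$. Let $(u,w,a,b)$ be any solution of (7), and take
$$\xi_i=\varepsilon A^{-1}u_i+\varepsilon^2a_ie,\qquad\eta_i=\varepsilon B^{-1}w_i+\varepsilon^2b_ie'. \tag{9}$$
Then $\nu(x_i,y_j)=\nu_0+\varepsilon(u_i-w_j)+O(\varepsilon^2)$. Since $v\perp\nu_0$, it follows that
$$\begin{aligned}
\langle x_j-x_i,\nu(x_i,y_{i-1})\rangle&=\varepsilon^2\bigl[a_j-a_i-\alpha(u_j-u_i,w_{i-1}-u_i)\bigr]+O(\varepsilon^3),\\
\langle y_j-y_i,\nu(y_i,x_i)\rangle&=\varepsilon^2\bigl[b_j-b_i-\beta(w_j-w_i,u_i-w_i)\bigr]+O(\varepsilon^3).
\end{aligned}$$
So (4) holds for all small $\varepsilon>0$.

Suppose that $\delta\ne0$ for such an $\varepsilon$. Each new point is displaced by $\delta v$ from the minimizer on its line. Therefore all the numbers $\langle v,\nu(x_i,y_{i-1})\rangle$ and $\langle v,\nu(y_i,x_i)\rangle$ have the sign of $\delta$. For large $r$, the point $x+r\delta v$ lies in all $2m$ half-spaces, and Lemma 6 gives a trap, a contradiction.

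Thus $\delta$ vanishes along (9) for all small $\varepsilon>0$. Regard $(u,w,a,b)$ as linear coordinates on $X^m\times Y^m$, and give weight one to $u,w$ and weight two to $a,b$. The coefficient of $\varepsilon^d$ in the expansion of $\delta$ along (9) is the part of weight $d$ of its Taylor series. This polynomial vanishes on the nonempty open set defined by (7), so it is zero. Hence the whole Taylor series of $\delta$ vanishes, and (8) yields (6). □

## 3 Distances Without Cycles

We begin with the flat case. The incidence argument in the following proof is of Desargues type; a related one is used by Gilboa and Schmeidler [12] to represent families of orders.

**Proposition 11** (The flat case) *Let $n\ge3$, and let $D$ be a smooth distance satisfying (5). If all pairs are flat, then $D$ is equivalent to $D^f$ for a strictly convex $C^\infty$ function $f:\mathbb R^n\to\mathbb R$.*

**Proof** Fix $v\ne0$ and put $k:=\langle v,\nu\rangle$. The set
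$$\Gamma_y:=\{y\}\cup\{x\neq y:k(x,y)=0\}$$
consists of the projections of $y$ onto the lines parallel to $v$. It is a continuous graph over $v^\perp$, smooth away from $y$, with tangent space $\ker k_x(x,y)$ at $x$. By (5), $x\in\Gamma_y$ if and only if $y\in\Gamma_x$.

By (6), each derivative of $k_x(x,\cdot)$ along $\Gamma_x\setminus\{x\}$ is a multiple of $k_x(x,\cdot)$. So $\ker k_x(x,y)$ is the same for all $y$ in this connected set. We obtain a field of hyperplanes transversal to $v$. It is smooth, because locally we can take for $y$ the projection of $x$ onto a fixed line parallel to $v$.

Let $x,x'\in\Gamma_y$, the three points being distinct. Over the complement of two points in $v^\perp$, both $\Gamma_x$ and $\Gamma_{x'}$ are tangent to this field, and both contain $y$. By uniqueness for ordinary differential equations and by continuity, they coincide. Hence $x'\in\Gamma_x$. As $v$ was arbitrary, the lines $\Lambda(x,y):=\mathbb R\nu(x,y)$ satisfy
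$$\Lambda(x,x')\subseteq\Lambda(x,y)+\Lambda(x',y)\qquad\text{for all distinct }x,x',y. \tag{10}$$

We next construct $T:\mathbb R^n\to\mathbb R^n$ with
$$Tx-Tx'\in\Lambda(x,x')\qquad(x\neq x'). \tag{11}$$
Take $y_0=0$ and $y_i$ with $\nu(y_i,y_0)=e_i$ for $i=1,2,3$. Put $Ty_0:=0$ and $Ty_1:=e_1$. By (10), for $j=2,3$ the line $e_1+\Lambda(y_1,y_j)$ meets $\mathbb Re_j$ at a nonzero point, which we call $Ty_j$. Then
$$\Lambda(y_2,y_3)\subseteq\operatorname{span}\{Ty_2,Ty_3\}\cap\operatorname{span}\{Ty_2-e_1,Ty_3-e_1\}=\mathbb R(Ty_2-Ty_3).$$
So (11) holds on these four points, whose images are not coplanar.

For any other $x$, the four lines $Ty_i+\Lambda(x,y_i)$ meet pairwise by (10) and do not lie in one plane. They therefore have a unique common point $Tx$, and every line meeting all four passes through it. For another such point $x'$, the line $Tx'+\Lambda(x,x')$ meets all four, again by (10). This proves (11).

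The mapping $T$ is injective. Indeed, if $Tx=Tx'$ with $x\ne x'$, choose $i$ with $Ty_i\notin Tx+\Lambda(x,x')$. Then $\Lambda(x,y_i)=\Lambda(x',y_i)\ne\Lambda(x,x')$, contrary to (10). Moreover, $T$ is smooth, being locally the intersection point of two distinct smoothly varying lines.

Let $\theta:=\sum_iT_i\,dx_i$. Away from $y$, the form $\theta-\langle Ty,dx\rangle$ is a nonvanishing multiple of $dD(\cdot,y)$. Hence $(Tx-Ty)\wedge d\theta(x)=0$. For fixed $x$, the vectors $Tx-Ty$ span $\mathbb R^n$, because $\nu(\cdot,x)$ takes all unit values. Since $n\ge3$, we get $d\theta=0$, so $T=\nabla f$.

The function $\langle x-y,Tx-Ty\rangle$ does not vanish off the diagonal, and replacing $T$ by $-T$ if necessary makes it positive. Then $f$ is strictly convex, and $D^f(\cdot,y)$ and $D(\cdot,y)$ have positively proportional gradients. As spheres are connected, the two distances are equivalent. □

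**Proposition 12** (The balanced case) *Let $n\ge3$, and let $D$ be a smooth distance satisfying (5). All pairs are balanced if and only if $D$ is equivalent to a norm-like distance.*

**Proof** When $y\notin\Pi$ moves parallel to a hyperplane $\Pi$, the vector $\nu(P_\Pi(y),y)$ is constant. So the derivative of $P_\Pi$ in these directions is $A^{-1}B$. Consequently, all pairs are balanced if and only if
$$P_\Pi(y)-P_\Pi(y')\in\mathbb R(y-y')\quad\text{whenever }\Pi\text{ is parallel to }y-y'. \tag{12}$$

Suppose that $D$ is equivalent to a norm-like $\Delta$. By (3), the $\Delta$-balls of radius $\Delta(\Pi,y)$ centered at $y$ and $y'$ have support functions that agree on $(y-y')^\perp$. Their gradients at the normal of $\Pi$ therefore differ by a multiple of $y-y'$. This is (12).

Conversely, assume (12). Fix $y\ne y'$ and $r>0$. For a unit vector $\xi\perp y-y'$, let $x$ be the point of the sphere $\{D(\cdot,y)=r\}$ with outer normal $\xi$. Let $x'$ be the projection of $y'$ onto the tangent hyperplane at $x$. Differentiating $\langle x'-x,\xi\rangle=0$ along a curve of such vectors $\xi$, we get from (12)
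$$\langle\dot x',\xi\rangle=\langle\dot x,\xi\rangle-\langle x'-x,\dot\xi\rangle=0.$$
Thus $D(x',y')$ does not depend on $\xi$. So there is an increasing bijection $\tau_{yy'}$ of $[0,\infty)$ such that
$$D(\Pi,y')=\tau_{yy'}(D(\Pi,y))\quad\text{for every }\Pi\text{ parallel to }y-y'.$$
Let $\tau_{yy}$ be the identity. Using hyperplanes parallel to both $y-y'$ and $y'-y''$, we find that $\tau_{yy''}=\tau_{y'y''}\circ\tau_{yy'}$.

Put $\Delta(x,y):=\tau_{y0}(D(x,y))$. This distance is equivalent to $D$ and satisfies (3). By construction, $\tau_{yy'}(r)$ is smooth in $(y,r)$ for $y\ne y'$ and $r>0$, and the composition rule removes the restriction $y\neq y'$. So $\Delta$ is smooth off the diagonal and, by monotonicity in $r$, continuous everywhere.

It remains to prove symmetry. For $x\ne y$, let $\Pi\ni x$ and $\Pi'\ni y$ be the hyperplanes orthogonal to $\nu(x,y)$. For $y'\in\Pi'$,
$$\Delta(x,y')\ge\Delta(\Pi,y')=\Delta(\Pi,y)=\Delta(x,y). \tag{13}$$
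By (5), $\Pi'$ is tangent at $y$ to a sphere centered at $x$. Hence $\Delta(x,\cdot)$ is constant on such spheres, that is, $\Delta(x,y)=\chi_x(\Delta(y,x))$ for some function $\chi_x$.

Given $x\neq x'$, let $y,y'$ be their projections onto any hyperplane parallel to $x-x'$. By (3) and (5), $\Delta(y,x)=\Delta(y',x')$ and $\Delta(x,y)=\Delta(x',y')$. So $\chi_x=\chi$ does not depend on $x$. Now $\chi$ is a continuous involution of $[0,\infty)$ fixing $0$, and is therefore the identity. □

For completeness, we give the two classical convergence arguments in our setting.

**Proposition 13** (Convergence) *Let $D$ be a smooth distance equivalent to a Bregman distance or to a norm-like one. If the closed convex sets $C_1,C_2$ intersect, then all cluster points of every bounded alternating sequence belong to $C_1\cap C_2$.*

**Proof** Let $(x_k,x_{k+1},x_{k+2})\to(x,y,x')$ along a subsequence of indices of one parity, say odd. Then $x\in C_1$, $y=P_{C_2}(x)$ and $x'=P_{C_1}(y)$. It suffices to show that $x=y$.

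In the Bregman case, (2) gives, for $z\in C_1\cap C_2$,
$$D^f(z,x_{k+1})+D^f(x_{k+1},x_k)\le D^f(z,x_k).$$
So $D^f(x_{k+1},x_k)\to0$, and $x=y$.

In the norm-like case, $\Delta(x_{k+1},x_k)\le\Delta(x_{k-1},x_k)=\Delta(x_k,x_{k-1})$ for $k\geq2$. Hence $\Delta(x',y)=\Delta(x,y)$, and $x=P_{C_1}(y)$. If $x\ne y$, then (13) and symmetry show that $y=P_{\Pi'}(x)$, so that $\nu(y,x)=-\nu(x,y)$. By (2), the sets $C_1$ and $C_2$ then lie in disjoint half-spaces, which is impossible. □

**Theorem 14** (Converse to the alternating projection theorem) *For an analytic distance $D$ on $\mathbb R^n$, $n\ge5$, the following statements are equivalent:*

- (i) *For any two intersecting closed convex sets, all cluster points of every bounded alternating sequence lie in their intersection.*
- (ii) *$D$ has no cycle.*
- (iii) *$D$ has no trap.*
- (iv) *$D$ is equivalent to the Bregman distance of a differentiable strictly convex function on $\mathbb R^n$, or to a norm-like distance.*

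**Proof** The implications (i) ⇒ (ii) ⇒ (iii) are clear, and (iv) ⇒ (i) is Proposition 13. Assume (iii), so that (5) holds. If all pairs are balanced, we apply Proposition 12.

Otherwise, note that the balanced pairs are the zeros of
$$\operatorname{tr}(A^2)\operatorname{tr}(B^2)-(\operatorname{tr}AB)^2 .$$
This function is analytic on the connected complement of the diagonal and is not identically zero. So the unbalanced pairs are dense. They are flat by Theorem 10, hence all pairs are flat by continuity, and we apply Proposition 11. □

**Corollary 15** (Bregman-type projections) *Let $n\ge5$, and let $S:\mathbb R^n\to\mathbb R^n$ be real-analytic and strictly monotone. Let $h\in H(S)$ be finite-valued and, off the graph of $S$, real-analytic with positive definite Hessian in its first variable. Then $D_h$ has a trap unless it is equivalent to a classical Bregman distance or to a norm-like one.*

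The second exception does occur. Take for $S$ the identity and $h(x,x^*)=\langle x,x^*\rangle+\varphi(x-x^*)$, where $\varphi$ is even and analytic, $\varphi(0)=0$, and $\varphi-\frac14\|\cdot\|^2$ is convex. Then $D_h(x,y)=\varphi(x-y)$.

**Example 16** Cycles of period two do not suffice to detect failure. Let $n\geq5$, $g(x):=\frac12\|x\|^2+\exp(x_2)$, $S:=\nabla g$ and
$$h(x,x^*):=g(x)+g^*(x^*)+\tfrac14(x_1-x_1^*)^4,$$
where subscripts denote coordinates. The gradient $\nabla_1D_h(x,y)=Sx-Sy+(x_1-y_1)^3e_1$ is antisymmetric, so there is no cycle of period two.

At the pair $(e_2+e_3,0)$, the operators $A$ and $B$ are different but agree on $e_4$, so this pair is unbalanced. The points $0$, $e_1+e_3$ and $2e_1+e_3+e_4$ give the independent normals $2e_1+e_3$, $2e_1+e_4$ and $10e_1+e_3+e_4$. This violates (10), which every Bregman distance satisfies. Hence $D_h$ has a trap.

For distances that are only smooth, the two cases of Theorem 10 can coexist.

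**Example 17** *For each $n\geq3$, there is a smooth distance without cycles that is equivalent neither to a Bregman distance nor to a norm-like one.*

**Proof** Choose a convex $C^\infty$ function $\kappa\not\equiv0$ on $\mathbb R$ that vanishes on $(-\infty,1]$ and satisfies $t\kappa'(t)-\kappa(t)<1$. Put
$$d(s,t):=\frac{s-t}{1+\kappa(t)+\kappa(-s)},\qquad\Delta(x,y):=\max_{\|\xi\|=1}d(\langle x,\xi\rangle,\langle y,\xi\rangle).$$
Then $\Delta$ is symmetric and $\Delta(x,y)\le\|x-y\|$, with equality if $\|x\|\le1$ or $\|y\|\le1$.

For $c>0$, the equation $d(s,t)=c$ defines a smooth function $s=g_c(t)$ with $\partial_cg_c>0$. For $t\ge-c/2$, we have $g_c(t)=t+c+c\kappa(t)$, and the graph is invariant under $(t,s)\mapsto(-s,-t)$. It follows that $g_c''\ge0$ and $g_c-tg_c'>0$ everywhere.

At a unit vector $\xi$, the Hessian of $\xi\mapsto\|\xi\|g_c(\langle y,\xi\rangle/\|\xi\|)$ on $\xi^\perp$ is the positive definite form $(g_c-tg_c')\|\cdot\|^2+g_c''\langle y,\cdot\rangle^2$, where $t=\langle y,\xi\rangle$. So this function is the support function of $\{\Delta(\cdot,y)\le c\}$, and $\Delta$ is a smooth distance. The $\Delta$-distance from $y$ to the hyperplane $\{\langle\cdot,\xi\rangle=s\}$, $s\ge t$, is $d(s,t)$. Thus $\Delta$ is norm-like.

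Let $U$ be the closed ball of radius $\rho:=1/12$ centered at $0$. Take a nonzero $C^\infty$ function $\psi\ge0$, supported in the interior of $U$, such that $f:=\frac12\|\cdot\|^2+\psi$ has positive definite Hessian. Define
$$D(x,y):=\tfrac12\Delta(x,y)^2+\psi(x)-\psi(y)-\langle x-y,\nabla\psi(y)\rangle .$$
Then $D=D^f$ if $\|x\|<1$ or $\|y\|<1$, and $D=\frac12\Delta^2$ if $x,y\notin U$. So $D$ is a smooth distance satisfying (5).

At some point $x$, the form $\nabla^2\psi(x)$ is not a multiple of the Euclidean one on some hyperplane $V$. If $y\notin U$ and $\nabla f(x)-y\perp V$, the pair $(x,y)$ is unbalanced. By Proposition 12, $D$ is not equivalent to a norm-like distance.

If $D$ were equivalent to a Bregman distance, (10) would give $\nu(x,y)\in\operatorname{span}\{x-w,y-w\}$ for $\|x\|,\|y\|>1$ and all $w$ with $\rho<\|w\|<1$. Then $\nu(x,y)$ would be parallel to $x-y$, and the small $\Delta$-spheres about every remote $y$ would be Euclidean spheres centered at $y$. This contradicts $\kappa\not\equiv0$.

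Suppose now that $D$ has a cycle. It must meet $U$, since otherwise it would be a cycle of $\Delta$ by (2), contrary to Proposition 13. We show that each step has an endpoint in the open unit ball. The cycle is then a cycle of $D^f$, which is also impossible. The estimate is adapted from the self-contractedness of Euclidean alternating projections [4].

Let $x_0,x_N$ be consecutive visits to $U$; we may assume that $N\ge3$. Then $x_1$ is the Euclidean projection of $\nabla f(x_0)\in U$, and $x_{k+1}$ is the $\Delta$-projection of $x_k$ for $1\le k\le N-2$. Since $\psi\ge0$ and $D(x_{k+1},x_k)\le D(x_{k-1},x_k)$,
$$\Delta(x_2,x_1)\ge\dots\ge\Delta(x_N,x_{N-1})=\|a-b\|,$$
where $a$ and $b$ are the terms among $x_{N-1},x_N$ of odd and even index, respectively. If $N$ is even, then $\|b\|\le\rho$. If $N$ is odd, then $a\in U$, so $\|x_1\|\le3\rho$ and $\|a-b\|\le\Delta(x_0,x_1)\le4\rho$. In both cases $\|b\|\le5\rho$.

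Replace $x_0$ by $\nabla f(x_0)$. We claim that $\|x_k-b\|\le6\rho$, and hence $\|x_k\|<1$, for all even $k<N$. This holds for $k=0$. Assume it for some $k$ with $k+2<N$, so that $x_{k+1}$ is the Euclidean projection of $x_k$. Then
$$\|x_k-b\|^2+\|a-b\|^2-\|x_{k+1}-b\|^2=\|x_k+a-x_{k+1}-b\|^2-2\langle x_k-x_{k+1},a-x_{k+1}\rangle\ge0 .$$
Let $\hat x$ be the Euclidean projection of $x_{k+1}$ onto the other set. We have $\|\hat x-x_{k+1}\|\ge\Delta(x_{k+2},x_{k+1})\ge\|a-b\|$. Therefore
$$\|\hat x-b\|^2\le\|x_{k+1}-b\|^2-\|\hat x-x_{k+1}\|^2\le\|x_k-b\|^2 .$$
In particular, $\|\hat x\|<1$, so $\hat x=x_{k+2}$ by (2). This proves the claim. □

## 4 Projections Associated with the Fitzpatrick Function

For the least element of $H(S)$, two hyperplanes will be enough, in every dimension $n\ge2$. We need an algebraic lemma.

**Lemma 18** *Let $n\ge2$, and let $M$ be a matrix such that $\Sigma:=M+M^T$ is positive definite. For a symmetric bilinear mapping $N:\mathbb R^n\times\mathbb R^n\to\mathbb R^n$, define $Y_N$ and $E_N$ by*
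$$\begin{aligned}
Y_N(a,b,c)&:=\langle c,N(a,b)\rangle+\langle b,N(a,c)\rangle,\\
\langle c,E_N(u)\rangle&:=\langle c,N(u,u)\rangle+Y_N(M^{-1}\Sigma u-2u,u,c).
\end{aligned}$$
*If $E_N(u)\in\mathbb R\Sigma u$ for all $u$, then $N(u,u)\in\mathbb RMu$ for all $u$.*

**Proof** Since $E_N$ is a homogeneous quadratic mapping, $E_N(u)=\ell(u)\Sigma u$ for a linear form $\ell$. For a linear form $\gamma$, put $N_\gamma(a,b):=\gamma(a)Mb+\gamma(b)Ma$. The vector $a:=M^{-1}\Sigma u-2u$ satisfies $Ma=(M^T-M)u$ and $\langle u,Ma\rangle=0$. Hence
$$E_{N_\gamma}(u)=2\gamma(u)Mu+\gamma(a)\Sigma u+\gamma(u)(M^T-M)u=\gamma(M^{-1}M^Tu)\,\Sigma u .$$
After subtracting a suitable $N_\gamma$, it is thus enough to show that $E_N=0$ implies $N=0$.

Write $Y:=Y_N$ and $C(a,b,c):=Y(M^{-1}\Sigma a,b,c)$. We have
$$2\langle c,N(a,b)\rangle=Y(a,b,c)+Y(b,c,a)-Y(c,a,b). \tag{14}$$
So the polarization of $E_N=0$ reads
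$$C(a,b,c)+C(b,c,a)=Y(a,b,c)+Y(b,c,a)+Y(c,a,b).$$
The right-hand side is totally symmetric, and $C$ is symmetric in its last two arguments. It follows that $C$ is totally symmetric. With $\Theta:=\Sigma^{-1}M$, the equation becomes
$$2C(a,b,c)=C(\Theta a,b,c)+C(a,\Theta b,c)+C(a,b,\Theta c).$$
The operator $\Theta-\frac12I$ is skew for the inner product defined by $\Sigma$. Pairing the last equation with $C$ in the induced inner product on trilinear forms gives $2|C|^2=\frac32|C|^2$. Thus $C=0$, and $N=0$ by (14). □

**Theorem 19** (Alternating Fitzpatrick projections) *Let $n\ge2$, and let $S:\mathbb R^n\to\mathbb R^n$ be of class $C^2$, with $\langle u,S'(x)u\rangle>0$ for all $x$ and all $u\ne0$. If $S$ is affine, then $D_{F_S}$ has no cycle. Otherwise, it has a cycle of period two on two intersecting hyperplanes, along which both projections are unique.*

**Proof** If $S$ is affine, (1) is a positive definite quadratic form in $x-y$, and Proposition 13 applies. For the second assertion, we assume that there is no such cycle and prove that $S$ is affine.

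Let $x\neq y$ be near a given point. Since $S$ is locally Lipschitz and locally strongly monotone, there is a constant $K>1$ such that $\langle z-x,Sz-Sy\rangle>0$ whenever $\|z-y\|=K\|x-y\|$. By monotonicity, this inequality persists as $z$ moves outward along a ray from $x$. So the supremum in (1) is attained at a point $z=y+O(\|x-y\|)$.

Let $R$ be the local inverse of $S$, and put $v:=Sz$ and $w:=v-Sy$. Stationarity gives
$$x=R(v)+R'(v)^Tw,\qquad y=R(v-w). \tag{15}$$
Since $D_{F_S}(\cdot,y)\geq\langle\cdot-z,w\rangle$, with equality at $x$, the point $x$ is a projection of $y$ onto $x+w^\perp$. It is the only one, because any other would admit the same maximizer $z$ and so satisfy (15).

In the same way, take a maximizer $z'$ for $D_{F_S}(y,x)$, and put $v':=Sz'$ and $w':=Sx-v'$. Then
$$y=R(v')-R'(v')^Tw',\qquad x=R(v'+w'), \tag{16}$$
and $y$ is the unique projection of $x$ onto $y+w'^\perp$. By our assumption, the two hyperplanes do not meet. Hence $w$ and $w'$ are parallel.

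Fix $y$, put $M:=R'(Sy)$ and $N:=R''(Sy)$, and use the notation of Lemma 18. Take $x=y+t\Sigma u$ with $u\ne0$ and $t\to0$, and write $G:=R'+R'^T$. From (15) and (16),
$$t\Sigma u=G(v)w-\tfrac12N(w,w)+o(t^2)=G(v')w'+\tfrac12N(w',w')+o(t^2).$$
So both $w$ and $w'$ equal $tu+O(t^2)$, and
$$v'-v=Sx-Sy-w-w'=t(M^{-1}\Sigma u-2u)+O(t^2).$$
The derivative of $G$ at $Sy$ is $Y_N$. Subtracting the two expansions, we obtain
$$\Sigma(w-w')=t^2E_N(u)+o(t^2).$$
As $w-w'$ is parallel to $w$, and $w/t\to u$, it follows that $E_N(u)\in\mathbb R\Sigma u$.

By Lemma 18, $R''(u,u)$ is parallel to $R'u$ for all $u$. Differentiating $R\circ S=I$ twice, we see that $S''(y)(e,e)$ is parallel to $S'(y)e$ for all $y$ and $e$. Therefore $S$ sends lines into lines. Being strictly monotone, it is injective, so it is affine by Lemma 5. □

## 5 Conclusions

Among analytic distances on $\mathbb R^n$, $n\ge5$, the absence of cycles between two intersecting convex sets singles out two families up to equivalence: the Bregman distances and the norm-like ones. This settles, within that class, which of the projections of [13] support the alternating method. For smooth distances, the pointwise alternative of Theorem 10 remains valid, but the global one fails. The Fitzpatrick projections of a $C^2$ operator with positive definite derivative cycle in every dimension $n\geq2$, unless the operator is affine.

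The proof of Theorem 10 uses three dimensions for the oscillation, one for the drift and one to separate the two groups of points. We do not know whether Theorem 14 holds for $n=2,3,4$. Distances defined only on a proper subset of $\mathbb R^n$ are not covered, since the common point of our polytopes may lie far from the cycle.
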